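\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dens}{dens}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\begin{document}

\begin{center}
\textbf{WHICH TANGENT SETS ADMIT A CALCULUS\\ UNDER METRIC SUBREGULARITY?}
\end{center}
\begin{center}
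Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We determine all notions of tangent set, of
any order, for which Lyusternik's formula for inverse images holds under
metric regularity. No other property is assumed. Each such notion tests the
distance from a curve to the set against a fixed family of functions of one
real variable, and it satisfies the formula under metric subregularity as
well. This yields all the intersection rules between these notions, and new
sum rules for set-valued maps which are not proto-differentiable. At first
order, the Ursescu and Bouligand cones are the smallest and the largest
closed-valued solutions which are correct on a half-line. The Ursescu cone can
be strictly enlarged without losing its exact calculus, and the mixed
Bouligand--Ursescu rule has an unimprovable symmetric counterpart. However, no
maximal enlargement and no such counterpart is Borel measurable.}

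\section{Introduction}

A notion of tangent cone $T$ is useful in optimization to the extent that it
can be computed from the data of a constraint system. The basic computation is
Lyusternik's formula
\begin{equation}
T(f^{-1}(E),\bar x)=\nabla f(\bar x)^{-1}\big(T(E,f(\bar x))\big),\label{lyu}
\end{equation}
which is expected to hold when $f$ is smooth and the constraint $f(x)\in E$ is
metrically regular.

When a second constraint $x\in D$ is present, one looks for a rule of the form
\begin{equation}
T_1(D,\bar x)\cap\nabla f(\bar x)^{-1}\big(T_2(E,f(\bar x))\big)
\subset T_3(D\cap f^{-1}(E),\bar x).\label{three}
\end{equation}
Extending results from \cite[Chapter 4]{AF}, Durea and Strugariu
\cite[Theorem 3.1]{DS} proved (\ref{three}) and its second order version under
metric subregularity, for the triples $(T_B,T_U,T_B)$, $(T_U,T_B,T_B)$ and
$(T_U,T_U,T_U)$. Here $T_B$ is the Bouligand cone and $T_U$ is the Ursescu
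cone \cite{Urs}. For the last triple, (\ref{three}) is an equality. The triple
$(T_B,T_B,T_B)$ fails, as one sees from $D=\{0\}\cup\{4^{-n}\mid n\geq1\}$,
$E=2D$, $f=\operatorname{id}$ and $\bar x=0$. This is why the sum rules of
\cite{DS} ask for one of the maps to be proto-differentiable. We start from a
question suggested by this short and asymmetric list: \emph{what are all the
notions of tangent set which have such a calculus, and are the two classical
ones the best?}

The literature on these rules has mostly kept the tangent sets fixed and
worked on the hypotheses. Formula (\ref{lyu}) for $T_B$ under calmness is in
\cite{HO}. Second order rules under subregularity and directional
subregularity are in \cite{MMS} and \cite{GYZ}, and a systematic calculus of
graphical derivatives is in \cite{BM}. Recently, a Lebesgue density condition
was used in \cite{Che} to obtain the product formula for $T_B$. An older line
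of work does let the cone vary. Dolecki \cite{Dol} treats tangency by means of
filters and convergence theory, Elster and Thierfelder \cite{ET} give axioms
for cone approximations, and Ward \cite{W1,W2} studies the cones defined by
strings of quantifiers and shows that convexity conflicts with isotonicity. To
our knowledge, the solutions of (\ref{lyu}) or (\ref{three}) have not been
determined.

We regard (\ref{lyu}) as an equation whose unknown is $T$. We do not assume
that $T$ is defined by limits, that it increases with the set, or that its
values are cones. The answer is as follows.

\begin{itemize}
\item At every order, the solutions are exactly the notions given by a
condition ``$t\mapsto d(\gamma(t),A)$ belongs to $\cI$'', where $\cI$ is a
family of functions which depends only on their order of magnitude at $0$.
Validity under regularity therefore implies validity under subregularity
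(Theorem \ref{rep}). For three solutions, (\ref{three}) holds if and only if
$\cI_1+\cI_2\subset\cI_3$ (Theorem \ref{calc}).

\item A first order solution with closed values is automatically isotone. If
also $T(\R_+,0)=\R_+$, then $T_U\subset T\subset T_B$ (Theorem \ref{closed}).

\item Among the latter solutions, those with conic values and with equality in
(\ref{three}) for $T_1=T_2=T_3=T$ have $T_U$ as least element, and they have
exactly $2^{2^{\aleph_0}}$ maximal elements (Theorem \ref{exact}). There is
also a cone $T$ for which the rule $(T,T,T_B)$ holds and cannot be improved
(Theorem \ref{median}). All these optimal cones are non-Borel on one compact
subset of the plane (Theorem \ref{borel}). In this sense, the asymmetry in
\cite{DS} cannot be avoided by a rule which is both optimal and measurable.
\end{itemize}

Section 2 contains the definitions and three lemmas, the last of which is the
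key to the paper. Section 3 deals with tangent sets of any order, with
derivatives of sums, and with an application to vector optimization. Section 4
is devoted to first order cones. Some comments on the scope of the results
close the paper.

\section{Preliminaries and tools}

All spaces are real Banach spaces. The statements and proofs do not change if
one admits only finite dimensional normed spaces. Products, including $\R^n$,
carry the sum norm unless another norm is specified. We write
$t^{\pm}=\max\{\pm t,0\}$ and $\N=\{1,2,\dots\}$, and we fix an order
$k\in\N$.

A \emph{system} $(D,E,f,\bar x)$ consists of closed sets $D\subset X$,
$E\subset Y$, a map $f:X\to Y$ of class $C^k$ and a point
$\bar x\in D\cap f^{-1}(E)$. Put $g(x,y)=f(x)-y$. The system is
\emph{regular} if there is $\mu>0$ such that
\begin{equation}
d\big((x,y),g^{-1}(z)\cap(D\times E)\big)\leq\mu\|z-g(x,y)\|\label{reg}
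\end{equation}
for all $(x,y)\in D\times E$ near $(\bar x,f(\bar x))$ and all $z$ near $0$.
It is \emph{subregular} if this is required only for $z=0$. These are the
metric regularity and subregularity of $g$ with respect to $D\times E$, as
used in \cite{DS}.

A \emph{curve} is a map $\gamma:\R\to X$ of class $C^k$. Its \emph{jet} is the
list of its derivatives of orders $0,\dots,k$ at $0$.

\begin{df}\label{tang}
An \emph{assignment of order $k$} associates with every closed subset $A$ of
every space a set $T[A]$ of curves with $\gamma(0)\in A$, in such a way that
membership in $T[A]$ depends only on the jet. It is a \emph{tangency} if
\begin{equation}
\gamma\in T[f^{-1}(E)]\iff f\circ\gamma\in T[E]\tag{L}
\end{equation}
for every regular system $(X,E,f,\bar x)$ and every curve with
$\gamma(0)=\bar x$.
\end{df}

For $k=1$, an assignment is just an arbitrary choice of the sets
\[
T(A,x)=\{v\in X\mid(t\mapsto x+tv)\in T[A]\},\qquad x\in A,
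\]
and (L) is (\ref{lyu}). For $k=2$, it is a choice of the sets
$T(A,x,x_1)=\{u\mid(t\mapsto x+tx_1+t^2u)\in T[A]\}$, and (L) says that
$u\in T(f^{-1}(E),\bar x,x_1)$ if and only if
\[
\nabla f(\bar x)(u)+2^{-1}\nabla^2f(\bar x)(x_1,x_1)\in
T\big(E,f(\bar x),\nabla f(\bar x)(x_1)\big).
\]
If a set is not closed, we apply $T$ to its closure. For $k=1$, the derivative
$D_TF(x,y)$ of a set-valued map $F$ is the map whose graph is
$T(\Gr F,(x,y))$.

Let $\cL$ be the set of Lipschitz functions $\ph:\R\to[0,\infty)$ with
$\ph(0)=0$. We write $\ph\preceq\psi$ if, for some $C>0$,
\[
\ph(t)\leq C\psi(t)+o(|t|^k)\quad\text{as }t\to0\text{ from both sides},
\]
and $\ph\sim\psi$ if $\ph\preceq\psi\preceq\ph$. A family $\cI\subset\cL$ is
\emph{saturated} if it is a union of classes of $\sim$. It is
\emph{hereditary} if $\ph\preceq\psi\in\cI$ implies $\ph\in\cI$, and it is an
\emph{ideal} if it is hereditary and closed under addition. These notions
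depend only on germs at $0$, so we also apply them to functions which agree
near $0$ with an element of $\cL$.

The \emph{profile} of $A$ along a curve with $\gamma(0)\in A$ is
\[
\ph_{A,\gamma}(t)=d(\gamma(t),A).
\]
By Taylor's formula, its class depends only on $A$ and on the jet of $\gamma$.
The Ursescu and Bouligand sets of order $k$ consist of the curves whose
profiles belong, respectively, to
\begin{align}
\cI_U&=\{\ph\mid\lim_{t\downarrow0}t^{-k}\ph(t)=0\}
=\{\ph\mid\ph\preceq t^-\},\label{IU}\\
\cI_B&=\{\ph\mid\liminf_{t\downarrow0}t^{-k}\ph(t)=0\}
=\{\ph\mid(t^+)^k\not\preceq\ph\}.\label{IB}
\end{align}
If $h:\R^n\to\R$ is Lipschitz, the distances from $(u,r)$ to $\Gr h$ and to
$\epi h$ are within constant factors of $|h(u)-r|$ and $(h(u)-r)^+$,
respectively. In particular, every $\ph\in\cL$ is equivalent to the profile of
$\Gr\ph$, and to that of $\epi\ph$, along the curve $\iota(t)=(t,0)$.

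The first lemma is the familiar estimate which underlies
\cite[Theorem 3.1]{DS}.

\begin{lm}\label{add}
If $(D,E,f,\bar x)$ is subregular and $\gamma(0)=\bar x$, then
\[
\ph_{D\cap f^{-1}(E),\gamma}\sim\ph_{D,\gamma}+\ph_{E,f\circ\gamma}.
\]
\end{lm}

\begin{pf}
Put $S=D\cap f^{-1}(E)$ and let $\ell$ be a Lipschitz constant of $f$ near
$\bar x$. For $x$ close to $\bar x$, the distances below can be computed using
only points close to $\bar x$ or to $f(\bar x)$. Thus $d(x,D)\leq d(x,S)$ and
$d(f(x),E)\leq\ell\,d(x,S)$. Conversely, for such points $a\in D$ and
$b\in E$, subregularity gives
\[
d(a,S)\leq\mu\|f(a)-b\|\leq\mu\ell\|x-a\|+\mu\|f(x)-b\|.
\]
Hence $d(x,S)\leq(1+\mu\ell)\,d(x,D)+\mu\,d(f(x),E)$. Take $x=\gamma(t)$.
\end{pf}

\begin{lm}\label{maj}
If $\omega\in\cL$ and $\omega(t)=o(|t|^k)$, then there is $\rho\in\cL$ of
class $C^k$, with zero jet, such that $\rho\geq\omega$ on $\R$.
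\end{lm}

\begin{pf}
For $j\in\mathbb Z$ let $m_j=\max\{\omega(t)\mid|t|\leq2^{-j}\}$. Then
$2^jm_j$ is bounded, and $2^{jk}m_j\to0$ as $j\to+\infty$. Take a smooth
$\chi\geq0$, supported in $[1/4,2]$ and equal to $1$ on $[1/2,1]$, and put
$\rho(t)=\sum_jm_j\chi(2^j|t|)$. Then $\rho\geq\omega$ and $\rho(0)=0$. Near
any $t\neq0$ at most four terms are nonzero, and for these $2^{-j}$ is
comparable to $|t|$. So $\rho'$ is bounded off $0$, and
$\rho^{(i)}(t)=o(|t|^{k-i})$ for $0\leq i\leq k$. The assertion follows.
\end{pf}

The next lemma links an arbitrary closed set, by two regular systems, to a
plane set which depends only on its profile.

\begin{lm}\label{key}
Let $A\subset X$ be closed, let $\gamma$ be a curve with $\gamma(0)\in A$, and
put
\[
M=\{(y,r)\in X\times\R\mid d(y,A)\leq|r|\},\quad
f_1(x)=(x,0),\quad f_2(t,s)=(\gamma(t),s).
\]
Then the systems $(X,M,f_1,\gamma(0))$ and $(\R^2,M,f_2,(0,0))$ are regular.
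\end{lm}

\begin{pf}
Let $(y,r)\in M$. For the first system, $g(x,(y,r))=(x-y,-r)$. Given
$z=(u,-r')$, put $\delta=|r-r'|$. We claim that there is $y'$ with
$(y',r')\in M$ and $\|y'-y\|\leq2\delta$. If $d(y,A)\leq|r'|$, take $y'=y$.
Otherwise $\delta>0$, and there is $a\in A$ with
$|r'|<\|y-a\|\leq|r|+\delta$. Then the point $y'$ of the segment $[a,y]$ at
distance $|r'|$ from $a$ has both properties. Now $g$ takes the value $z$ at
$(u+y',(y',r'))$, and the distance from this point to $(x,(y,r))$ is at most
$\|u-(x-y)\|+5\delta$. So (\ref{reg}) holds with $\mu=5$.

For the second system, $g((t,s),(y,r))=(\gamma(t)-y,s-r)$. Given $z=(u,q)$,
put $y'=\gamma(t)-u$ and $\delta=\|y'-y\|$. Choose $r'$ with
$|r'|=|r|+\delta$ and $|r'-r|=\delta$. Then $(y',r')\in M$, and $g$ takes the
value $z$ at $((t,q+r'),(y',r'))$. The distance from this point to
$((t,s),(y,r))$ is at most $|q-(s-r)|+3\delta$. So (\ref{reg}) holds with
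$\mu=3$.
\end{pf}

\section{General form and calculus of tangent sets}

We can now solve equation (L).

\begin{thm}\label{rep}
For an assignment $T$ of order $k$, the following are equivalent:

(i) $T$ is a tangency;

(ii) there is a saturated family $\cI\subset\cL$ such that, for every closed
set $A$ and every curve with $\gamma(0)\in A$,
\begin{equation}
\gamma\in T[A]\iff\ph_{A,\gamma}\in\cI;\label{form}
\end{equation}

(iii) {\rm(L)} holds for every subregular system $(X,E,f,\bar x)$.

\noindent Formula (\ref{form}) gives an order-preserving bijection between
saturated families and tangencies.
\end{thm}

\begin{pf}
Lemma \ref{add} with $D=X$ shows that (ii) implies (iii), and (iii) clearly
implies (i). Assume (i), and define
\[
P_\ph=\{(t,s)\in\R^2\mid\ph(t)\leq|s|\},\qquad
\cI=\{\ph\in\cL\mid\iota\in T[P_\ph]\}.
\]

\emph{Step 1: (\ref{form}) holds for Lipschitz curves.} For such a curve,
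$\ph=\ph_{A,\gamma}$ belongs to $\cL$. In the notation of Lemma \ref{key},
\[
f_1^{-1}(M)=A,\qquad f_2^{-1}(M)=P_\ph,\qquad f_1\circ\gamma=f_2\circ\iota.
\]
Two applications of (L) give
\[
\gamma\in T[A]\iff f_1\circ\gamma\in T[M]\iff\iota\in T[P_\ph].
\]

\emph{Step 2: if $\ph,\psi\in\cL$ and $C^{-1}\ph\leq\psi\leq C\ph$ on $\R$,
then $\ph\in\cI$ if and only if $\psi\in\cI$.} Let $L>0$ be a Lipschitz
constant of both functions. Consider the set
$\Gamma=\{(s,\ph(s),\psi(s))\mid s\in\R\}$, the curve $\gamma(t)=(t,0,0)$, and
the two norms of $(s,a,b)\in\R^3$ given by
\[
L|s|+\max\{|a|,|b|/C\}\qquad\text{and}\qquad L|s|+\max\{|a|/C,|b|\}.
\]
In the first norm, $d(\gamma(t),\Gamma)=\inf_s(L|s-t|+\ph(s))=\ph(t)$. In the
second norm this distance is $\psi(t)$. The identity map between the two
normed spaces defines a regular system. So, by (L), the truth of
$\gamma\in T[\Gamma]$ is the same for both norms. Apply Step 1 in each of
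them.

\emph{Step 3: if $\ph,\rho\in\cL$ and $\rho$ is of class $C^k$ with zero jet,
then $\ph\in\cI$ if and only if $\ph+\rho\in\cI$.} Give $\R^2$ the norm
$L|s|+|a|$, where $L>0$ is a Lipschitz constant of $\ph$. The Lipschitz curves
$t\mapsto(t,0)$ and $t\mapsto(t,-\rho(t))$ have the same jet. The profiles of
$\Gr\ph$ along them are exactly $\ph$ and $\ph+\rho$. Apply Step 1 again.

\emph{Step 4: $\cI$ is saturated.} Let $\ph\sim\psi$. For some $C\geq1$, the
function $\omega=\max\{(\ph-C\psi)^+,(\psi-C\ph)^+\}$ is $o(|t|^k)$. With
$\rho$ from Lemma \ref{maj}, each of $\ph+\rho$ and $\psi+\rho$ is at most
$2C$ times the other on $\R$. Steps 2 and 3 give
\[
\ph\in\cI\iff\ph+\rho\in\cI\iff\psi+\rho\in\cI\iff\psi\in\cI.
\]

Every curve agrees near $0$ with a Lipschitz curve, so (ii) follows. Finally,
every saturated family defines an assignment through (\ref{form}). The family
can be recovered from the assignment, since $\ph\in\cI$ if and only if
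$\iota\in T[\Gr\ph]$.
\end{pf}

\begin{rmk}\label{iso}
We call $\cI$ the \emph{family of $T$}. The tangency is \emph{isotone}, that
is, $A\subset B$ implies $T[A]\subset T[B]$, if and only if $\cI$ is
hereditary. Sufficiency is clear. For necessity, note that if
$\psi\preceq\ph$, then $\ph+\psi\sim\ph$ and
$\epi(\ph+\psi)\subset\epi\psi$.
\end{rmk}

In terms of curves, the rule (\ref{three}) and its higher order versions read
\begin{equation}
\gamma\in T_1[D]\ \text{ and }\ f\circ\gamma\in T_2[E]
\ \Longrightarrow\ \gamma\in T_3[D\cap f^{-1}(E)],\tag{R}
\end{equation}
where $\gamma(0)=\bar x$. A tangency $T$ is called \emph{exact} if (R) and its
converse hold, with $T_1=T_2=T_3=T$, for all subregular systems.

\begin{thm}\label{calc}
Let $T_1,T_2,T_3$ be tangencies of order $k$, with families
$\cI_1,\cI_2,\cI_3$. The following are equivalent:

(i) {\rm(R)} holds for all subregular systems;

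(ii) {\rm(R)} holds for all regular systems;

(iii) $T_1[A]\times T_2[B]\subset T_3[A\times B]$ for all closed
$A,B\subset\R^2$;

(iv) $\cI_1+\cI_2\subset\cI_3$.

\noindent A tangency is exact if and only if its family is an ideal. In
particular, $T_U$ is the smallest exact tangency for which the curve
$t\mapsto t$ belongs to $T[\R_+]$.
\end{thm}

\begin{pf}
Lemma \ref{add} shows that (iv) implies (i), and (i) implies (ii). To obtain
(iii) from (ii), take $D=A\times\R^2$, $E=B$ and $f(x,w)=w$. This system is
regular because $w$ is unconstrained, and the profile of $D$ along
$(\gamma_1,\gamma_2)$ is that of $A$ along $\gamma_1$. To obtain (iv) from
(iii), observe that the profile of $\Gr\ph\times\Gr\psi$ along $(\iota,\iota)$
is equivalent to $\ph+\psi$.

The same systems, together with Lemma \ref{add}, show that exactness means
\[
\ph+\psi\in\cI\iff\ph\in\cI\text{ and }\psi\in\cI.
\]
Ideals have this property. Conversely, a saturated family with this property
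is closed under addition, and it is hereditary because $\psi\preceq\ph$
implies $\ph+\psi\sim\ph$. The last assertion follows from (\ref{IU}), since
the profile of $\R_+$ along $t\mapsto t$ is $t^-$.
\end{pf}

The rules of \cite[Theorem 3.1]{DS} correspond to
$\cI_B+\cI_U\subset\cI_B$ and $\cI_U+\cI_U\subset\cI_U$. Here are some other
explicit solutions.

\begin{examp}\label{density}
The upper logarithmic density of a Borel set $S\subset(0,\infty)$ is
\[
\dens S=\limsup_{r\downarrow0}\frac1{|\log r|}\int_{S\cap[r,1]}\frac{dt}t.
\]
For $0\leq\theta<1$, let $\cI_{[\theta]}$ consist of those $\ph$ for which
$\dens\{t>0\mid\ph(t)>\eps t^k\}\leq\theta$ for all $\eps>0$. This family is
hereditary, so it defines a tangency $T_{[\theta]}$, and
$T_U\subset T_{[\theta]}\subset T_B$. Since $\dens$ is subadditive,
\[
\cI_{[\theta]}+\cI_{[\theta']}\subset\cI_{[\theta+\theta']}\subset\cI_B
\qquad\text{if }\theta+\theta'<1.
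\]
In particular, $T_{[0]}$ is exact. It is strictly larger than $T_U$ at every
order. Indeed, let $r_n=4^{-n^2}$ and
$A=\R_+\setminus\bigcup_n(r_n,2r_n)$. For $t>0$, the function $d(t,A)$
vanishes outside a set of logarithmic density zero, but it equals $t/3$ at
$t=3r_n/2$.

For $k=1$, the sets $T_{[\theta]}(A,x)$ are closed, because replacing $v$ by
$v'$ changes the profile by at most $|t|\,\|v-v'\|$. They are cones, because
$\dens$ is invariant under dilations. The graph of $T_{[\theta]}(A,\cdot)$ is
Borel, since the integrals involved are lower semicontinuous in $(x,v)$ and
one may restrict $r$ and $\eps$ to rational values.
\end{examp}

We pass to derivatives of sums, using the reduction from the proof of
\cite[Theorem 3.7]{DS}.

\begin{thm}\label{sum}
Let $T_1,T_2,T_3$ be tangencies with $\cI_1+\cI_2\subset\cI_3$ and $T_3$
isotone. Let $F_1:X\rightrightarrows Y$ and $F_2:Z\rightrightarrows Y$ have
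closed graphs, let $f:X\to Z$ be of class $C^k$, and let
$\bar y_1\in F_1(\bar x)$, $\bar y_2\in F_2(f(\bar x))$. Put
$\sigma(x,y_1,z,y_2)=f(x)-z$ and suppose that the system
\begin{equation}
\big(\Gr F_1\times\Gr F_2,\ \{0\},\ \sigma,\
(\bar x,\bar y_1,f(\bar x),\bar y_2)\big)\label{sys}
\end{equation}
is subregular. If the curves $\xi,\eta_1,\eta_2$ start at
$\bar x,\bar y_1,\bar y_2$ and satisfy $(\xi,\eta_1)\in T_1[\Gr F_1]$ and
$(f\circ\xi,\eta_2)\in T_2[\Gr F_2]$, then
\[
(\xi,\eta_1+\eta_2)\in T_3[\Gr(F_1+F_2\circ f)].
\]
For $k=1$ this means that, for every $u\in X$,
\begin{align*}
&D_{T_1}F_1(\bar x,\bar y_1)(u)
+D_{T_2}F_2(f(\bar x),\bar y_2)(\nabla f(\bar x)(u))\\
&\qquad\subset D_{T_3}(F_1+F_2\circ f)(\bar x,\bar y_1+\bar y_2)(u).
\end{align*}
\end{thm}

\begin{pf}
The map $\sigma$ vanishes along $\gamma=(\xi,\eta_1,f\circ\xi,\eta_2)$. By
Lemma \ref{add}, the profile of
$S=(\Gr F_1\times\Gr F_2)\cap\sigma^{-1}(0)$ along $\gamma$ is equivalent to
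an element of $\cI_1+\cI_2$, so it lies in $\cI_3$. The nonexpansive map
$(x,y_1,z,y_2)\mapsto(x,y_1+y_2)$ sends $S$ onto $\Gr(F_1+F_2\circ f)$ and
$\gamma$ to $(\xi,\eta_1+\eta_2)$. It can only decrease the profile, and
$\cI_3$ is hereditary.
\end{pf}

\begin{rmk}
The subregularity of (\ref{sys}) is the hypothesis used in \cite{DS}. The
theorem also applies to the perturbation maps
$G(x,z)=\{y\mid z\in F_1(x,y)+F_2(x,y)\}$ studied there, since $\Gr G$ is
obtained from $\Gr(F_1+F_2)$ by permuting the coordinates.
\end{rmk}

Let $C\subset Y$ be a closed convex cone with nonempty interior. A point
$(\bar x,\bar y)\in\Gr F$ is a weak Pareto minimum of $F$ if $F(X)-\bar y$
does not meet $-\operatorname{int}C$.

\begin{cor}\label{opt}
In Theorem \ref{sum}, let $k=1$, $Z=X$, $f=\operatorname{id}$ and $T_3=T_B$.
If $(\bar x,\bar y_1+\bar y_2)$ is a weak Pareto minimum of $F_1+F_2$, then
for every $u\in X$,
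\[
\big[D_{T_1}F_1(\bar x,\bar y_1)(u)+D_{T_2}F_2(\bar x,\bar y_2)(u)\big]
\cap(-\operatorname{int}C)=\emptyset.
\]
\end{cor}

\begin{pf}
For $v$ in the bracket, Theorem \ref{sum} gives $t_n\downarrow0$ and
$v_n\to v$ with $\bar y_1+\bar y_2+t_nv_n\in(F_1+F_2)(X)$. Thus
$v_n\notin-\operatorname{int}C$, and the same holds for $v$.
\end{pf}

\begin{examp}
Let $X=Y=\R$, $C=\R_+$ and $h(s)=8(\cos s-1/2)^+-1$. The functions
\[
h_1(x)=|x|\,h(\log|x|),\qquad h_2(x)=|x|\,h(\sqrt2\log|x|),\qquad h_i(0)=0,
\]
are Lipschitz, so (\ref{sys}) is subregular for $F_i=h_i+\R_+$ and
$f=\operatorname{id}$. One has
\[
D_{T_B}F_i(0,0)(u)=[-|u|,\infty),\qquad D_{T_U}F_i(0,0)(u)=[3|u|,\infty).
\]
Neither map is proto-differentiable, so \cite[Theorem 3.9]{DS} does not apply.
The pair $(T_B,T_U)$ gives the sum $[2|u|,\infty)$, which does not exclude the
origin. But $h=-1$ on two thirds of each period, so
$-1\in D_{T_{[1/3]}}F_i(0,0)(1)$ for $i=1,2$. Corollary \ref{opt} with
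$T_1=T_2=T_{[1/3]}$ shows that the origin is not a weak Pareto minimum.
\end{examp}

\section{Extremal tangent cones}

From now on $k=1$. A family $\cF$ of subsets of $\R\setminus\{0\}$ is a
\emph{family of scales} if $S'\in\cF$ whenever
$S\cap(-\delta,\delta)\subset S'\subset\R\setminus\{0\}$ for some $S\in\cF$
and $\delta>0$. For such a family, put
\[
T_\cF(A,x)=\big\{v\ \big|\ \{t\neq0\mid d(x+tv,A)\leq\eps|t|\}\in\cF
\text{ for all }\eps>0\big\}.
\]

\begin{thm}\label{closed}
An assignment $T$ is a tangency with closed values if and only if $T=T_\cF$
for some family of scales $\cF$. Every such $T$ is isotone. If, in addition,
$T(\R_+,0)=\R_+$, then
\[
T_U(A,x)\subset T(A,x)\subset T_B(A,x)
\]
for every closed set $A$ and every $x\in A$.
\end{thm}

\begin{pf}
Write $S_\eps(\ph)=\{t\neq0\mid\ph(t)\leq\eps|t|\}$. If
$\psi\leq C\ph+o(|t|)$, then $S_{\eps/(2C)}(\ph)\subset S_\eps(\psi)$ near
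$0$. So $T_\cF$ is given by a hereditary family and is a tangency. Its values
are closed, because $d(x+tv,A)\leq d(x+tv',A)+|t|\,\|v-v'\|$.

Conversely, let $T$ be a tangency with closed values and family $\cI$. Let
$h:\R^2\to[0,\infty)$ be Lipschitz with $h(0,0)=0$. The profile of $\Gr h$ at
the origin in the direction $(1,\eps,0)$ is equivalent to $h(t,\eps t)$. By
closedness,
\begin{equation}
\big(t\mapsto h(t,\eps t)\big)\in\cI\ \text{ for all }\eps>0
\quad\Longrightarrow\quad h(\cdot,0)\in\cI.\label{lim}
\end{equation}
Let $\psi\preceq\ph\in\cI$ and take $h(t,s)=\psi(t)+\min\{|s|,\ph(t)\}$. Since
$\ph(t)=O(|t|)$, one has $\min\{\eps|t|,\ph(t)\}\sim\ph$, and hence
$h(t,\eps t)\sim\psi+\ph\sim\ph$. So (\ref{lim}) gives $\psi\in\cI$. Thus
$\cI$ is hereditary and $T$ is isotone. Taking instead
$h(t,s)=(\ph(t)-|s|)^+$, for any $\ph\in\cL$, we get
\begin{equation}
(\ph-\eps|t|)^+\in\cI\ \text{ for all }\eps>0
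\quad\Longrightarrow\quad\ph\in\cI.\label{clo}
\end{equation}

Put $d_S=d(\cdot,S\cup\{0\})$ and $\cF=\{S\mid d_S\in\cI\}$. This is a family
of scales, because $\cI$ is hereditary. For $S=S_\eps(\ph)$ one has
\[
(\ph-\eps|t|)^+\preceq d_S\leq\ph/\eps.
\]
The first relation holds because the left side is Lipschitz and vanishes on
$S\cup\{0\}$. The second holds because $d_S(t)\leq|t|\leq\ph(t)/\eps$ off $S$.
By (\ref{clo}), it follows that $\ph\in\cI$ if and only if
$S_\eps(\ph)\in\cF$ for all $\eps>0$. That is, $T=T_\cF$.

Finally, $T(\R_+,0)=\R_+$ gives $t^-\in\cI$ and $t^+\notin\cI$. As $\cI$ is
hereditary, (\ref{IU}) and (\ref{IB}) give $\cI_U\subset\cI\subset\cI_B$.
\end{pf}

We call a tangency \emph{standard} if it has closed values and
$T(\R_+,0)=\R_+$. A \emph{standard cone} is a standard tangency whose values
are cones. The latter condition means that its family is invariant under the
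dilations
\[
\ph\mapsto\ph^\lambda,\qquad\ph^\lambda(t)=\lambda^{-1}\ph(\lambda t),
\quad\lambda>0.
\]

To describe the exact ones, we use a compactification of the half-line of a
kind which is customary in topological dynamics (see, for instance,
\cite{Akin}). For $t>0$ let $p_t=(\ph(t)/t)_{\ph\in\cL}$, a point of the
compact space $\prod_{\ph\in\cL}[0,\operatorname{Lip}\ph]$. Let $\Omega$ be
the compact set of cluster points of $p_t$ as $t\downarrow0$. Its elements are
the functionals
\[
p(\ph)=\lim_{\mathcal U}\ph(t)/t,
\]
where $\mathcal U$ is an ultrafilter on $(0,\infty)$ converging to $0$. Put
$Z(\ph)=\{p\in\Omega\mid p(\ph)=0\}$. These sets are closed,
$Z(\ph+\psi)=Z(\ph)\cap Z(\psi)$, and $\psi\preceq\ph$ implies
$Z(\ph)\subset Z(\psi)$. Moreover,
\[
\ph\in\cI_U\iff Z(\ph)=\Omega,\qquad\ph\in\cI_B\iff Z(\ph)\neq\emptyset.
\]
The formula $(\lambda\cdot p)(\ph)=p(\ph^\lambda)$ sends $p_t$ to
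$p_{\lambda t}$, and it defines an action of the multiplicative group
$(0,\infty)$ on $\Omega$ by homeomorphisms. Orbits are continuous paths, since
$s\mapsto e^{-s}\ph(e^s)$ is Lipschitz for every $\ph\in\cL$. A \emph{minimal
set} is a nonempty closed invariant set which contains no smaller one.

For a closed set $K\subset\Omega$, let $T_K$ be the tangency given by the
ideal $\cI_K=\{\ph\mid K\subset Z(\ph)\}$. Part (i) below adapts the classical
correspondence between closed ideals of continuous functions and closed sets.

\begin{thm}\label{exact}
(i) The map $K\mapsto T_K$ is an order-reversing bijection from the nonempty
closed subsets of $\Omega$ onto the exact standard tangencies. One has
$T_\Omega=T_U$, and $T_K$ is a standard cone if and only if $K$ is invariant.

(ii) Every exact standard cone is contained in a maximal one. There are
exactly $2^{2^{\aleph_0}}$ maximal ones.

(iii) A vector $v$ lies in $T(A,x)$ for some exact standard cone $T$ if and
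only if there are $t_n\downarrow0$ such that
$t_n^{-1}d(x+\lambda t_nv,A)\to0$ for every $\lambda>0$.
\end{thm}

\begin{pf}
(i) The tangency $T_K$ is exact by Theorem \ref{calc}. Let $\ph_v$ be the
profile of $A$ along $t\mapsto x+tv$. Then
\begin{equation}
|p(\ph_v)-p(\ph_{v'})|\leq\|v-v'\|\qquad(p\in\Omega),\label{lip}
\end{equation}
so $T_K$ has closed values. For $A=\R_+$ and $x=0$ one has $p(\ph_v)=v^-$.
Thus $T_K$ is standard when $K\neq\emptyset$.

If $p\in\Omega\setminus K$, there are $\ph_1,\dots,\ph_n\in\cL$ and $\eps>0$
such that $\sum_i|q(\ph_i)-p(\ph_i)|\geq\eps$ for all $q\in K$. Then
\[
\ph(t)=\Big(\eps|t|-\sum_i\big|\ph_i(t)-p(\ph_i)|t|\big|\Big)^+
\]
belongs to $\cI_K$, while $p(\ph)=\eps$. Hence
$K=\bigcap_{\ph\in\cI_K}Z(\ph)$, and so $T_K\subset T_{K'}$ if and only if
$K'\subset K$.

Now let $\cI$ be the ideal of an exact standard tangency, and put
$K=\bigcap_{\ph\in\cI}Z(\ph)$. Clearly $\cI\subset\cI_K$. Take
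$\psi\in\cI_K$ and $\eps>0$. The compact set $Q=\{p\mid p(\psi)\geq\eps\}$
does not meet $K$. Taking a finite sum, we find $\ph\in\cI$ with $p(\ph)>0$ on
$Q$. There is $c>0$ such that, for small $t>0$, the inequality
$\psi(t)\geq\eps t$ implies $\ph(t)\geq ct$. Otherwise, some cluster point of
the $p_t$ would lie in $Q\cap Z(\ph)$. Therefore
\[
(\psi-\eps|t|)^+\preceq\ph+t^-\in\cI,
\]
and (\ref{clo}) gives $\psi\in\cI$. Thus $\cI=\cI_K$, and $K\neq\emptyset$
because $t^+\notin\cI$. Finally, $\ph^\lambda\in\cI_K$ if and only if
$\ph\in\cI_{\lambda\cdot K}$, which proves the assertion about cones.

(ii) By (i), maximal exact standard cones correspond to minimal sets. Every
nonempty closed invariant set contains a minimal set, by compactness and
Zorn's lemma. To count them, put $r_n=4^{-n^2}$ and, for $a\subset\N$,
\begin{equation}
\Sigma_a=\{0\}\cup\bigcup_{n\in a}[r_{n+1},r_n],\qquad
d_a=d(\cdot,\Sigma_a).\label{blocks}
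\end{equation}
Let $s_n=\sqrt{r_nr_{n+1}}$. For fixed $\lambda>0$, the quotient
$d_a(\lambda s_n)/(\lambda s_n)$ vanishes for large $n\in a$ and tends to $1$
along $n\notin a$. Let $\mathcal V$ be a free ultrafilter on $\N$. On the
closure of the orbit of $\lim_{\mathcal V}p_{s_n}$, we then have $p(d_a)=0$
for $a\in\mathcal V$ and $p(d_a)=1$ for $a\notin\mathcal V$. So the
$2^{2^{\aleph_0}}$ free ultrafilters give pairwise disjoint nonempty closed
invariant sets. On the other hand, distinct minimal sets are disjoint, and
$\Omega$ has at most $2^{2^{\aleph_0}}$ points because $\cL$ has the
cardinality of the continuum.

(iii) By (i), the first condition says that $Z(\ph_v)$ contains an orbit. If a
sequence $(t_n)$ as in the statement exists, it contains the orbit of any
cluster point of $(p_{t_n})$. Conversely, if it contains the orbit of $p$, the
definition of $\Omega$ gives $t_n\downarrow0$ with
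$p_{t_n}(\ph_v^\lambda)\to0$ for all rational $\lambda>0$. As $\ph_v$ is
Lipschitz, the same holds for all $\lambda>0$.
\end{pf}

For instance, if $A=\{0\}\cup\{2^{-n}\mid n\in\N\}$, then $T_B(A,0)=\R_+$,
while by (iii) every exact standard cone gives $\{0\}$.

The sum rules in \cite{DS} are inclusions. One may ask whether another choice
of cone would turn them into equalities. This is impossible even for Lipschitz
functions of one variable, for which (\ref{sys}) is always subregular.

\begin{cor}\label{equal}
Let $T$ be a standard tangency. The equality
\[
D_T(h_1+h_2)(0,0)(1)=D_Th_1(0,0)(1)+D_Th_2(0,0)(1)
\]
holds for all Lipschitz $h_1,h_2:\R\to\R$ vanishing at $0$ if and only if
$T=T_{\{p\}}$ for some $p\in\Omega$. No such $T$ is a standard cone.
\end{cor}

\begin{pf}
One has $w\in D_Th(0,0)(1)$ if and only if $|h(t)-wt|\in\cI$. For
$T=T_{\{p\}}$ this says that $w=\lim_{\mathcal U}h(t)/t$, where $\mathcal U$
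represents $p$. This limit is additive in $h$.

Conversely, assume the equality. By Theorem \ref{closed}, the derivative of
the zero function is $\{0\}$. Taking $h_2=-h_1$, we see that every set
$D_Th(0,0)(1)$ is a singleton $\{\Lambda h\}$, and $\Lambda$ is additive. So
the hereditary family $\cI=\{\ph\in\cL\mid\Lambda\ph=0\}$ is an ideal, and
$T=T_K$ by Theorem \ref{exact}. For $p\in K$ and $\ph\in\cL$, the relation
$|\ph(t)-(\Lambda\ph)t|\in\cI$ gives $p(\ph)=\Lambda\ph$. Hence $K$ is a
singleton.

Finally, the functions $\ph=|t|(1+\sin\log|t|)$ and
$\psi=|t|(1+\cos\log|t|)$ satisfy
$\ph+\ph^\lambda=\psi+\psi^\lambda=2|t|$ for $\lambda=e^\pi$. An invariant
point would have $p(\ph)=p(\psi)=1$. But $(p(\ph)-1)^2+(p(\psi)-1)^2=1$ for
every $p\in\Omega$.
\end{pf}

We come to the asymmetry of the mixed rule. Call a standard tangency $T$
\emph{balanced} if the following two conditions hold.

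\begin{itemize}
\item[(a)] The triple $(T,T,T_B)$ satisfies (\ref{three}) for all subregular
systems.
\item[(b)] If $D$ is closed, $x\in D$ and $v\notin T(D,x)$, then there is a
subregular system $(D,E,\operatorname{id},x)$ with $v\in T(E,x)$ and
$v\notin T_B(D\cap E,x)$.
\end{itemize}

\noindent Condition (b) says that adding a single vector to a single value of
$T$ destroys (a).

\begin{thm}\label{median}
There exists a balanced standard cone.
\end{thm}

\begin{pf}
Let $K\subset\Omega$ be a minimal set. It is the closure of an orbit, so it is
connected. By the Markov--Kakutani fixed point theorem, $K$ carries an
invariant Radon probability measure $m$, which we regard as a measure on
$\Omega$. Its support is nonempty, closed and invariant, so it equals $K$. The
family
\[
\cI=\{\ph\in\cL\mid m(Z(\ph))\geq1/2\}
\]
is hereditary and invariant under dilations, and
$\cI_U\subset\cI\subset\cI_B$. Let $T$ be its tangency. If $v$ is in the
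closure of $T(A,x)$, then (\ref{lip}) gives
$m\{p\mid p(\ph_v)\leq\eps\}\geq1/2$ for every $\eps>0$, and so
$v\in T(A,x)$. Thus $T$ is a standard cone.

Let $\ph,\psi\in\cI$, and suppose that $Z(\ph)$ and $Z(\psi)$ are disjoint.
Their union is closed and has measure $1$, so it contains $K$. Both sets meet
$K$, which contradicts connectedness. Hence $\ph+\psi\in\cI_B$, and (a)
follows from Theorem \ref{calc}.

For (b), let $v\notin T(D,x)$ and $\ph(t)=d(x+tv,D)$. Then $v\neq0$, and
$m\{p\mid p(\ph)>\eps\}>1/2$ for some $\eps>0$. Define the compact set
\begin{equation}
E=\{x+tv\mid0\leq t\leq1,\ \ph(t)\geq\eps t\}.\label{test}
\end{equation}
If $p(\ph)>\eps$, then $x+tv\in E$ along any ultrafilter representing $p$, so
$p$ vanishes on the profile of $E$. Hence $v\in T(E,x)$. Since
$D\cap E=\{x\}$, we have $v\notin T_B(D\cap E,x)$. For $y\in D$ and
$z=x+tv\in E$ one has $\|y-z\|\geq\eps t$, and therefore
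\[
\|y-x\|+\|z-x\|\leq\big(1+2\|v\|/\eps\big)\|y-z\|.
\]
So the system is subregular.
\end{pf}

\begin{rmk}\label{optBU}
The set (\ref{test}) also shows that the mixed rule of \cite{DS} cannot be
improved. For small $\eps$, the relation $v\notin T_U(D,x)$ gives
$v\in T_B(E,x)$, and $v\notin T_B(D,x)$ gives $v\in T_U(E,x)$. So neither cone
on its left side can be enlarged while the other is kept.
\end{rmk}

The cones $T_U$, $T_B$ and $T_{[\theta]}$ have Borel graphs. In contrast, the
maximal and the balanced cones were obtained through the axiom of choice. The
last theorem shows that they cannot be made measurable. Its proof follows the
category version of Sierpi\'nski's argument for free ultrafilters \cite{Sie}.

\begin{thm}\label{borel}
There is a compact set $A\subset\R^2$ with the following property. If $T$ is a
balanced tangency or a maximal exact standard cone, then
$\{x\in A\mid(0,1)\in T(A,x)\}$ is not a Borel set.
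\end{thm}

\begin{pf}
We use the notation (\ref{blocks}), and identify subsets of $\N$ with points
of $\{0,1\}^\N$. The map $\kappa(a)=\sum_{n\in a}2\cdot3^{-n}$ is a
homeomorphism onto the Cantor set. If $a$ and $b$ first differ at $n$, then
the Hausdorff distance between $\Sigma_a$ and $\Sigma_b$ is at most
$r_n\leq3^{-n}\leq|\kappa(a)-\kappa(b)|$. Consequently, the set
\[
A=\bigcup_{a\subset\N}\{\kappa(a)\}\times\Sigma_a
\]
is compact, and $d((\kappa(a),t),A)=d_a(t)$. Let $\cI$ be the family of $T$.
It suffices to show that $\cA=\{a\mid d_a\in\cI\}$ is not Borel.

The set $\cA$ is invariant under finite changes of $a$. A Borel subset of
$\{0,1\}^\N$ with this property is either meager or comeager, by the
topological zero-one law \cite[Theorem 8.47]{Kec}. We exclude both cases. Note
that $\cI+\cI\subset\cI_B$ under either hypothesis on $T$.

\emph{The set $\cA$ is not comeager.} Suppose that $\cA\supset\bigcap_jG_j$,
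with $G_j$ open and dense. We build two binary sequences $a,b$ by extending
initial segments of equal length. At stage $j$, extend the segment of $a$ so
that all its continuations lie in $G_j$, pad that of $b$ with zeros, and
append a zero to both. Then do the same with the roles exchanged. In the limit
$a,b\in\cA$, and $|n-n'|\geq2$ for all $n\in a$, $n'\in b$. So a positive
point of $\Sigma_a$ and a positive point of $\Sigma_b$ always differ by a
factor of at least $4$, and they cannot both lie in an interval
$(t/2,3t/2)$. Hence $d_a(t)+d_b(t)\geq t/2$ for all $t>0$. This contradicts
$\cI+\cI\subset\cI_B$.

\emph{The set $\cA$ is not meager.} The map $a\mapsto a'=\N\setminus a$ is a
homeomorphism. By Baire's theorem, it is enough to prove that $a\in\cA$ or
$a'\in\cA$ for every $a$.

Let $T$ be balanced, and suppose that $d_a,d_{a'}\notin\cI$. Apply (b) with
$D=\Sigma_a$, $x=0$ and $v=1$. By Lemma \ref{add}, there is $\psi\in\cI$ with
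$d_a+\psi\notin\cI_B$. So, for some $c>0$, one has $\psi(t)\geq ct$ for small
$t\in\Sigma_a$. In the same way, we get $\tilde\psi\in\cI$ with such a bound
on $\Sigma_{a'}$. Since $\Sigma_a\cup\Sigma_{a'}=[0,r_1]$, it follows that
$\psi+\tilde\psi\notin\cI_B$, a contradiction.

Let now $T=T_K$ with $K$ minimal, and fix $p\in K$ and $N>1$. For small $t$,
the interval $[t/N,Nt]$ contains at most one of the points $r_n$. So one of
the intervals $[t/N,t]$, $[t,Nt]$ is contained in one of the sets $\Sigma_a$,
$\Sigma_{a'}$. One of these four alternatives holds along an ultrafilter
representing $p$. Thus one of the arcs
\[
\{\lambda\cdot p\mid1/N\leq\lambda\leq1\},\qquad
\{\lambda\cdot p\mid1\leq\lambda\leq N\}
\]
is contained in one of the sets $Z(d_a)$, $Z(d_{a'})$. Some alternative occurs
for arbitrarily large $N$, so one of these two closed sets contains a
half-orbit of $p$. The limit set of this half-orbit is a nonempty closed
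invariant subset of $K$, hence it is $K$. Therefore $d_a\in\cI_K$ or
$d_{a'}\in\cI_K$.
\end{pf}

\section{Concluding remarks}

Lyusternik's formula alone forces a tangent set to depend only on the order of
magnitude of the distance along a curve. Its calculus under metric
subregularity then reduces to the addition of functions of one variable. The
two kinds of rule in \cite{DS} turn out to have a different status. The exact
rule for $T_U$ extends to strictly larger and explicit tangent sets at every
order, although no Borel standard cone is maximal for it. The mixed rule for
$T_B$ and $T_U$ is optimal, and it has optimal symmetric counterparts only
among non-Borel tangencies.

The classification uses formula (L) as an equivalence, and for all closed
sets. It does not cover notions such as the Clarke cone, which satisfy only
one inclusion. Nor does it cover notions defined only on a restricted class of
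sets, such as the convex ones. The results of Section 3 hold at every order,
whereas those of Section 4 are proved at first order only.

\end{document}
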